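# LINEAR PROGRAMMING DUALITY FROM A SUM OF EXPONENTIALS

Claude

*Autonomous unpublished manuscript*

Gale, Kuhn, and Tucker [1951] attached two problems to any three real matrices $A, B, C$ of compatible sizes. One asks for a maximal matrix, the other for a minimal matrix, and their duality theorem says that the two have the same solutions. Ordinary "scalar" linear programming is a special case. This note proves that theorem, and the accompanying existence theorem, in full generality and from first principles. The work is done by one minimization and one orthogonal projection. There is no induction, no separating hyperplane, no argument that a cone is closed, and no appeal to Farkas' lemma or to any other theorem on inequalities.

## 1. Notation and Two Lemmas

All quantities are real, vectors are columns, and a prime marks the transpose. The signs $\geqq$ and $>$ between vectors or matrices apply to every entry. Matrices have finitely many rows and columns, at least one of each, and their sizes are such that the products written below make sense.

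The first lemma is a theorem of Tucker [1956]. The simplification lies in its proof.

**LEMMA 1:** *Given vectors $g_1,\dots,g_n$ in $\mathbb R^m$, there are a vector $z$ and weights $p_1,\dots,p_n\geqq0$ such that*

$$\sum_i p_ig_i=0,\qquad\text{and}\qquad g_i'z\geqq0,\quad p_i+g_i'z>0\quad\text{for every } i.$$

**PROOF:** Let $S$ be the closure of the set of all points

$$\left(e^{-g_1'z},\dots,e^{-g_n'z}\right),\qquad z\in\mathbb R^m.$$

Being a nonempty closed part of the nonnegative orthant, $S$ has a point $p$ whose sum of components is least. Choose $z_1,z_2,\dots$ with $e^{-g_i'z_k}\to p_i$ for every $i$.

For any $w$, the sequence $z_k+w$ shows that the point with components $p_ie^{-g_i'w}$ also lies in $S$. So the function $\sum_i p_ie^{-g_i'w}$ is least at $w=0$. Its gradient vanishes there, which says that $\sum_i p_ig_i=0$.

Now $g_i'z_k$ converges if $p_i>0$, and tends to $+\infty$ if $p_i=0$. Let $w_k$ be the orthogonal projection of $z_k$ on the span of those $g_i$ for which $p_i>0$. Each vector of this span has a convergent inner product with $z_k$. Applying this to an orthonormal basis of the span, we see that $w_k$ converges. Therefore

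$$g_i'(z_k-w_k)=0\ \text{ if } p_i>0,\qquad g_i'(z_k-w_k)\to+\infty\ \text{ if } p_i=0.$$

Take $z=z_k-w_k$ with $k$ large. This proves the lemma.

*Remark:* Both devices in this proof have been used before. The closest work is that of Mukherjee, Rudin, and Schapire [2011, Section 4.2] on the AdaBoost algorithm. They divide the forms $g_i'z$ into those that stay bounded and those that diverge along a minimizing sequence for a sum of exponentials. Their Lemma 20 then produces a vector that vanishes on the first class and is positive on the second, which is the last paragraph of the proof above.

Minimizing over the closure of the exponential weights occurs in Collins, Schapire, and Singer [2002]. It is also the commutative case of the idea of Kempf and Ness [1979], whose relation to theorems of the alternative is explained by Garg and Oliveira [2018, Section 3.2.3]. Borwein and Lewis [2000, Section 2.2] use exponentials to prove Gordan's theorem, but need a further induction to reach Farkas' lemma. What I offer is the combination of these devices into a direct proof of duality, not the devices themselves.

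The second lemma, also in substance Tucker's, is the first written in blocks.

**LEMMA 2:** *For any matrices $A,B,C,D$ there are vectors $x,y,u,v\geqq0$ such that*

$$Ax\leqq By,\qquad Cx\geqq Dy,\qquad A'u\geqq C'v,\qquad B'u\leqq D'v,\tag{i}$$

$$v+(Cx-Dy)>0,\qquad y+(D'v-B'u)>0.\tag{ii}$$

**PROOF:** Apply Lemma 1 to the components of $By-Ax$, $\;Cx-Dy$, $\;x$, $\;y$, regarded as linear forms in $z=(x,y)$. Call the four blocks of weights $u,v,r,s$. The weighted sum of the forms vanishes identically, which means that

$$r=A'u-C'v,\qquad s=D'v-B'u.$$

The weights and the values of the forms are nonnegative, giving $x,y,u,v\geqq0$ and (i). Each weight plus the value of its form is positive, and in the second and fourth blocks this is (ii).

## 2. The Dual Problems

Fix $A,B,C$. Among the matrices with a given property, $D$ is *maximal* if no other one, $\Delta$, satisfies $\Delta\geqq D$. It is *minimal* if no other one satisfies $\Delta\leqq D$. The problems of Gale, Kuhn, and Tucker are the following.

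**PROBLEM 1:** *Find a matrix $D$ that is maximal among those satisfying*

$$Cx\geqq Dy\ \text{ and }\ Ax\leqq By\quad\text{for some } x\geqq0,\ y>0.\tag{1}$$

**PROBLEM 2:** *Find a matrix $D$ that is minimal among those satisfying*

$$B'u\leqq D'v\ \text{ and }\ A'u\geqq C'v\quad\text{for some } u\geqq0,\ v>0.\tag{2}$$

When $B$ is a column $b$ and $C$ is a row $c'$, the matrix $D$ is a number. Problem 1 then asks for the maximum of $c'x$ subject to $Ax\leqq b$, $x\geqq0$. Problem 2 asks for the minimum of $b'u$ subject to $A'u\geqq c$, $u\geqq0$.

## 3. Duality

The next statement comprises Theorems 2 and 3 of the 1951 paper.

**THEOREM 1** (duality theorem): *For any matrix $D$, the following are equivalent:*

(a) *$D$ solves Problem 1;*

(b) *$D$ solves Problem 2;*

(c) *$D$ satisfies both* (1) *and* (2).

**PROOF:** If $D_1$ satisfies (1) with $x,y$, and $D_2$ satisfies (2) with $u,v$, then

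$$v'D_1y\leqq v'Cx\leqq u'Ax\leqq u'By\leqq v'D_2y.$$

Since $v>0$ and $y>0$, the relation $D_1\geqq D_2$ is then possible only with $D_1=D_2$. Taking $D_2=D$, and then $D_1=D$, we find that (c) implies (a) and (b).

For the converses, let $x,y,u,v$ be the vectors of Lemma 2.

Assume (a), with $x_0,y_0$ serving in (1). By (i), the pair $x+x_0,\ y+y_0$ serves as well. If some $v_i$ were zero, (ii) would make row $i$ of

$$C(x+x_0)\geqq D(y+y_0)$$

a strict inequality. An entry in row $i$ of $D$ could then be raised a little without losing (1), contrary to maximality. Hence $v>0$, and (i) gives (2).

Assume (b), with $u_0,v_0$ serving in (2). The pair $u+u_0,\ v+v_0$ serves as well. If some $y_j$ were zero, (ii) would make row $j$ of

$$B'(u+u_0)\leqq D'(v+v_0)$$

strict, and an entry in column $j$ of $D$ could be lowered, contrary to minimality. Hence $y>0$, and (i) gives (1).

Thus each of (a) and (b) implies (c), and the theorem is proved.

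*Remarks:* The step of raising an entry of $D$ comes from the 1951 paper, and the plan of deducing duality from Tucker's theorem comes from Goldman and Tucker [1956]. The saving is in how the strictly positive vectors $v$ and $y$ are reached.

The 1951 proof quotes Farkas' lemma, adds slack variables, applies the result once for each column of a matrix, sums the answers, and passes through second forms of both problems. One can shorten the proof of the quoted lemma:

- Bartl [2012], like Tucker [1956], uses induction and elimination.
- Conforti, Di Summa, and Zambelli [2007] analyze minimally infeasible subsystems; see von Stengel [2024, Section 10].
- Kager [2022] shows by minimal supports that a finitely generated cone is closed, and then takes a nearest point.

Each of these secures one positive multiplier at a time, so the passage to a wholly positive vector must still be made afterward. Von Stengel [2024, Section 7] obtains all the multipliers together, but needs a separate proof of Gordan's theorem, a solution of maximal support, and an elimination of variables.

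In Lemma 1 there is no preliminary theorem and no second stage. The minimizing point is the entire dual vector, and the sequence approaching it supplies the primal vector. The proof of that lemma and of Theorem 1 together is the whole argument, and this is the sense in which I claim it is simpler. The algebraic proofs keep one advantage: they work over any ordered field, whereas this one, like the 1951 theorem, concerns real numbers.

## 4. Existence

Lemma 2 also yields Theorem 4 of the 1951 paper.

**THEOREM 2** (existence theorem): *Problems 1 and 2 have a solution if and only if both of the following hold:*

$$Ax\leqq By\quad\text{for some } x\geqq0,\ y>0,\tag{3}$$

$$A'u\geqq C'v\quad\text{for some } u\geqq0,\ v>0.\tag{4}$$

**PROOF:** Necessity follows from part (c) of Theorem 1.

For sufficiency, take $x_0,y_0$ as in (3) and $u_0,v_0$ as in (4), scaled so that $y_0'y_0=v_0'v_0=1$. Put $b=By_0$ and $c=C'v_0$. Call $x\geqq0$ *feasible* if $Ax\leqq b$, and $u\geqq0$ *feasible* if $A'u\geqq c$. For feasible vectors,

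$$c'x\leqq u'Ax\leqq b'u.\tag{5}$$

Since $x_0$ and $u_0$ are feasible, the supremum $\delta$ of $c'x$ over feasible $x$ is finite.

Apply Lemma 2 to $A,b,c',\delta$, so that $y$ and $v$ are now numbers. For each $\varepsilon>0$ the vector $(x+\varepsilon x_0)/(y+\varepsilon)$ is feasible, whence

$$c'x+\varepsilon c'x_0\leqq\delta(y+\varepsilon).$$

Letting $\varepsilon\to0$ gives $c'x\leqq\delta y$, so $v>0$ by (ii). Then $u_1=u/v$ is feasible, and (5) gives $b'u\geqq\delta v$, so $y>0$ by (ii). Then $x_1=x/y$ is feasible as well. By (i), $b'u_1\leqq\delta\leqq c'x_1$, and by (5) these three numbers are equal.

Finally, set

$$D=Cx_1y_0'+v_0u_1'B-\delta\,v_0y_0'.$$

Since $u_1'By_0=v_0'Cx_1=\delta$, multiplication gives

$$Dy_0=Cx_1,\qquad v_0'D=u_1'B.$$

So $D$ satisfies (1) with $x_1,y_0$, and (2) with $u_1,v_0$. By Theorem 1 it solves both problems, and the proof is complete.

*Remark:* Theorem 5 of the 1951 paper allows (3) or (4) to be replaced, respectively, by

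$$u\geqq0,\quad A'u\geqq0,\quad B'u\leqq0\quad\text{imply}\quad B'u=0,\tag{3*}$$

$$x\geqq0,\quad Ax\leqq0,\quad Cx\geqq0\quad\text{imply}\quad Cx=0.\tag{4*}$$

This follows too. If (3) holds, any $u$ as in (3\*) has $0\leqq u'Ax\leqq u'By\leqq0$ with $y>0$, so $B'u=0$. If (3\*) holds, apply Lemma 2 with $C$ and $D$ replaced by zero matrices. Then $B'u=0$, so $y>0$ by (ii), and (3) holds. Replacing $A,B$ by $-A',-C'$ turns this equivalence into that of (4) and (4\*).
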